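# Vertex Hunting from One Random Label per Point, with Applications in Network and Text Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised vertex hunting recovers a simplex from noisy points, given the exact membership vectors of $N$ of them up to an unknown reweighting. We study what happens when each vector is replaced by a single hard label drawn from it. Fix the dimension and the number $K$ of vertices. Suppose the memberships are i.i.d., with a density bounded above and below on an unknown convex body (and Lipschitz if $K=2$). Suppose the noise is independent of them and $\sigma$-sub-Gaussian, with an otherwise unknown law. We prove that, for large $N$, the minimax error lies between $ce^{c\sigma^2}N^{-1/2}$ and $Ce^{C\sigma^2}N^{-1/2}$. This rate needs no pure points, and it holds although no finite set of moments identifies the vertices. For $K\ge3$ and membership laws with a doubling property, we also show that every failure of identification comes from convolution powers. A companion eigenvector method uses the same labels in bounded-degree networks and three-word documents, under rank conditions and a connectivity condition on the memberships.

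## 1 Introduction

Soft labels describe the nodes of a mixed membership network and the documents of a topic model, but they are rarely recorded. An author who works in three areas reports one of them, and an annotator files a document under one heading. We ask whether such labels are enough to estimate a mixed membership model.

Let $v_1,\dots,v_K\in\mathbb R^d$ be affinely independent, and let $V$ have rows $v_k'$. In *semi-supervised vertex hunting* (SSVH), introduced by Jiang and Ke [1], one observes
$$x_i=r_i+\epsilon_i,\qquad r_i=V'w_i,\qquad w_i=\frac{b\circ\pi_i}{b'\pi_i},\qquad 1\le i\le n. \tag{1}$$
Here $\pi_i$ is a probability vector, and $b$ is an unknown positive vector with $\|b\|=1$. Jiang and Ke assume that $\pi_i$ is known exactly on a set $S$ of size $N$. They estimate $V$ at rate $N^{-1/2}$, up to logarithms, without knowing the noise law. They also avoid the pure points and scattering conditions of unsupervised methods [2, 3, 4].

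We observe only a *vote* $y_i\in\{e_1,\dots,e_K\}$ for each $i\in S$, where
$$\mathbb P(y_i=e_k\mid \pi_i,\epsilon_i)=\pi_i(k). \tag{2}$$
The triples $(\pi_i,\epsilon_i,y_i)$ are i.i.d. The noise has mean zero and is independent of $\pi_i$. Its law is unknown, and so is the law $\nu$ of $\pi_i$, which we call the *design*. For inexact labels, Remark 3 of [1] adds an error term that is of constant order under (2), so it does not give consistency.

In fact, consistency can be impossible. Take a simplex centered at the origin, with $b\propto\mathbf 1$. Let $z_1,z_2$ be independent and uniform on a small ball about the origin. Put $x=z_1+z_2$, and draw $y$ from the barycentric coordinates of $z_1$. These data have signal $z_1$ and noise $z_2$. Since $\mathbb E[z_1\mid x]=x/2$, they are also noiseless data from a simplex twice as large. We show that, for a broad class of designs, constructions of this type are the only obstruction.

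Our problem is an errors-in-variables regression with no instrument and no repeated measurement. The identification results in [5, 6, 7] take the response error to be independent of the latent regressor, which is false for $y-\pi$. The blind deconvolution theorem of Gassiat, Le Corff and Lehéricy [8] requires noise with two independent blocks. Probabilistic simplex component analysis [9] specifies the families of both the design and the noise.

We eliminate the noise by cross-multiplying transforms. This idea comes from multichannel blind identification [10], and a related contrast appears in [8]. The multichannel theory needs channels without common zeros, which our assumptions do not guarantee. We use two other ingredients. One is a rigidity theorem for gradients of log-Laplace transforms under projective maps. The other is that certain contour integrals are integers, and hence insensitive to small changes in the design.

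The results are as follows.

- *Identification.* For $K\ge3$ and regular designs (Definition 2.1), we determine exactly which models are observationally equivalent.
- *Estimation.* For fixed $K,d$ and the design classes of Assumption 3.1, one vote per point gives the rate $N^{-1/2}$. For designs on a convex body, this rate and its exponential dependence on $\sigma^2$ are optimal, however many unlabeled points there are.
- *Applications.* For connected designs (Section 4), an eigenvector method estimates the community matrix of a bounded-degree network from $N\gg n^{3/4}$ votes. Given a well-conditioned word projection, it learns topics from a number of votes that does not grow with the vocabulary.

**Notations.** A prime denotes transposition without conjugation, and $\partial$ denotes a derivative in one variable. For vectors $z,\tilde z$, put $z\wedge\tilde z=z\tilde z'-\tilde zz'$. Norms are Euclidean or Frobenius unless marked otherwise. Two measures are *comparable* if each is at most a constant times the other.

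## 2 Method for Vertex Hunting from Votes

### 2.1 The oracle case

Suppose the law of $(x,y)$ is known. A *latent model* is a triple $Q=(V,b,\nu)$. For $t\in\mathbb C^d$ and $z\in\mathbb C^K$ with $b'z\neq0$, define
$$G_Q(t)=\mathbb E[\pi e^{t'r}],\qquad \Psi_{V,b}(z)=\frac{V'(b\circ z)}{b'z}.$$
Let $\mu$ be the law of $r$ reweighted by $b'\pi/\mathbb E[b'\pi]$, and let $g(t)=\int e^{t'x}\mu(dx)$. The mean of $\mu$ is
$$a=\mathbb E[(b'y)x]/\mathbb E[b'y]. \tag{3}$$
We call $Q$ *centered* if $a=0$. Subtracting $a$ from every vertex gives a centered model $Q^\circ$. Whenever the expectations exist,
$$F(t):=\mathbb E[ye^{t'x}]=\phi(t)\,G_{Q^\circ}(t),\qquad \phi(t)=e^{t'a}\,\mathbb E e^{t'\epsilon}. \tag{4}$$
Thus the noise enters $F$ only as a scalar factor.

**Theorem 2.1 (Main identity).** *Suppose the noise is sub-Gaussian. On the set $\{t:b'F(t)\ne0\}$,*
$$\Psi_{V,b}(F(t))=\Psi_{V,b}(G_Q(t))=\nabla g(t)/g(t). \tag{5}$$
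*In particular, $\oint\Psi_{V,b}(F(t))'dt$ is an integer multiple of $2\pi\sqrt{-1}$ for every loop in this set.*

*Proof.* By (1), $(b'\pi)r=V'(b\circ\pi)$. Multiplying by $e^{t'r}$ and taking expectations gives $\nabla(b'G_Q)=V'(b\circ G_Q)$. The function $b'G_Q$ is a constant multiple of $g$, and $\Psi_{V,b}$ is unchanged when its argument is rescaled. This proves (5). The integral is the change of $\log g$ along the loop. ∎

These restrictions on $(V,b)$ involve neither the design nor the noise. To describe what they determine, we need two classes of designs.

**Definition 2.1.** A design is *flat* if it is comparable to the uniform law on a $(K-1)$-dimensional convex body in the probability simplex. A design $\nu$ is *regular* if it gives no mass to proper subspaces of $\mathbb R^K$ and, for some constant $D$,
$$\nu(h\le2)\le D\,\nu(h\le1)$$
for every linear function $h$ whose minimum on the support is $0$.

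Regularity is preserved under comparability. Flat designs are regular: shrink the body by a factor of two about a minimizer of $h$. Every Dirichlet law is also regular. Indeed, if $h(e_k)=0$, then $h(\pi)$ is the product of the Beta variable $1-\pi(k)$ and an independent variable, and Beta distribution functions are doubling.

Call two latent models *equivalent* if there are mean-zero noise laws under which they generate the same law of $(x,y)$. No tail condition is imposed here.

**Theorem 2.2 (Uniqueness).** *Let $Q,\tilde Q$ have regular designs.*

*(a) Let $K\ge3$. The models are equivalent if and only if $\tilde b=b$, $\tilde a=a$, and the following holds after centering. The span of the vertices splits as $L_1\oplus\dots\oplus L_J$. There are laws $\mu_j,\tilde\mu_j$ on $L_j$ and positive integers $k_j,l_j$ with*
$$\mu=\mu_1*\dots*\mu_J,\qquad\tilde\mu=\tilde\mu_1*\dots*\tilde\mu_J,\qquad\tilde\mu_j^{*l_j}=\mu_j^{*k_j}.$$
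*Finally, $\tilde v_k=Av_k$ for all $k$, where $A$ multiplies $L_j$ by $k_j/l_j$.*

*(b) Suppose both designs are flat and $K\ge2$, or they are comparable to each other and $K\ge3$. If the models are equivalent, then $\tilde Q=Q$ and the two noise laws are equal.*

A flat design may stay far from every face of the simplex. The uniform law on a disk is an example, and it is used in [1] to show the failure of unsupervised methods.

### 2.2 The real case

Let $\mathcal Q$ be the class in Assumption 3.1 below, with constant $c_0$, and put $\mathcal Q^\circ=\{Q^\circ:Q\in\mathcal Q\}$. For a function $Z$ on $\mathbb C^d$, write
$$\|Z\|_\sigma^2=\int_{\mathbb C^d}\|Z(t)\|^2e^{-(1+2\sigma^2)\|t\|^2}dt,$$
where $dt$ is Lebesgue measure.

> **Algorithm 1: Vertex hunting from votes.**
> Input: $\{(x_i,y_i)\}_{i\in S}$, the class $\mathcal Q$, and a noise bound $\sigma$.
> 1. Compute $\hat F(t)=N^{-1}\sum_{i\in S}y_ie^{t'x_i}$.
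> 2. Let $\hat Q=(\hat V^\circ,\hat b,\hat\nu)$ minimize $\|\hat F\wedge G_Q\|_\sigma$ over $Q\in\mathcal Q^\circ$.
> 3. Put $\hat a=N^{-1}\sum_{i\in S}(\hat b'y_i)x_i\big/\max\{c_0,\ N^{-1}\sum_{i\in S}\hat b'y_i\}$.
>
> Output: $\hat V=\hat V^\circ+\mathbf 1\hat a'$ and $\hat b$.

The criterion is continuous on a compact metric space (Appendix C), so a measurable minimizer exists. The algorithm never estimates the noise law.

## 3 Theoretical Results

**Assumption 3.1.** Fix $K,d$ and $c_0>0$. The class $\mathcal Q$ consists of the models with $\|V\|\le1/c_0$, $\min_kb_k\ge c_0$, and $\|V'z\|\ge c_0\|z\|$ for all $z\perp\mathbf 1$. Their designs range over one of the following two families, chosen in advance.

- (i) Designs whose density, relative to the uniform law on the probability simplex, lies in $[c_0,1/c_0]$ on some convex body and is zero elsewhere. If $K=2$, the density is also $(1/c_0)$-Lipschitz on that body.
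- (ii) For $K\ge3$, designs whose density relative to a given regular design $\nu_0$ lies in $[c_0,1/c_0]$.

**Assumption 3.2.** For all $t\in\mathbb R^d$, $\mathbb Ee^{t'\epsilon}\le e^{\sigma^2\|t\|^2/2}$.

Constants in this section depend only on $\mathcal Q$. The key step is a deterministic inequality in which the two designs may differ.

**Lemma 3.1 (Stability).** *Under Assumption 3.1, there are $R,C$ such that, for all $Q,\tilde Q\in\mathcal Q^\circ$,*
$$\|\tilde V-V\|+\|\tilde b-b\|\le C\sup_{t\in\mathbb C^d,\ \|t\|\le R}\|G_Q(t)\wedge G_{\tilde Q}(t)\|.$$

**Theorem 3.1.** *Under (1), (2) and Assumptions 3.1 and 3.2, for all $N\ge1$ and $\sigma\ge0$,*
$$\mathbb E\big[\|\hat V-V\|+\|\hat b-b\|\big]\le Ce^{C\sigma^2}N^{-1/2}.$$

**Tightness of the error bound.** The next result allows the estimator to use all $n$ points.

**Theorem 3.2.** *Take family (i), with $c_0$ small enough in terms of $K$. There are $c,C>0$ such that, whenever $n\ge N\ge(2+\sigma)^{C(1+\sigma^2)}$,*
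$$\inf_{\hat V}\ \sup\ \mathbb E\|\hat V-V\|\ge ce^{c\sigma^2}N^{-1/2}.$$
*The supremum is over $\mathcal Q$ and all noise laws satisfying Assumption 3.2. Moreover, if $\sigma\ge C$, then for every $M$ there are two such models with different vertices and the same joint moments of $(x,y)$ of all orders below $M$.*

**Remark 1 (Other labels).** Theorem 3.1 uses (2) only through $\mathbb E[y\mid\pi,\epsilon]=\pi$ and $\|y\|\le K$. It therefore covers averaged votes and bounded unbiased soft labels. One bit per point is enough: choose $k$ uniformly, ask whether the vote is $k$, and record $Ke_k$ for yes and $0$ for no.

## 4 Applications to Network Analysis and Text Analysis

In networks and text the noise depends on the memberships, so Theorem 3.1 does not apply. However, distinct edges or words give unbiased estimates of third powers of the signal. This permits a simpler method and a larger class of designs.

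Call a design *connected* if its support is not contained in the union of two complementary nonzero subspaces of $\mathbb R^K$. Regular designs are connected, and so are designs on $K+1$ points in general position. For a four-way array $T$, define a linear map on matrices by
$$(\mathcal L_TM)_{ijlm}=\sum_{k=1}^K(M_{ik}T_{kjlm}-M_{jk}T_{kilm}).$$

**Lemma 4.1.** *Suppose the design is connected, $B$ has $K$ linearly independent columns, and $T=\mathbb E[\omega\,\pi\otimes(B\pi)^{\otimes3}]$ for a bounded random weight $\omega>0$. Then $\ker\mathcal L_T=\mathbb RB$. If $\hat B$ is a unit eigenvector for the smallest eigenvalue of $\mathcal L_{\hat T}'\mathcal L_{\hat T}$, then*
$$\min_\pm\big\|\hat B\pm B/\|B\|\big\|\le6\|\hat T-T\|/\tau,$$
*where $\tau>0$ is the second smallest singular value of $\mathcal L_T$.*

Algebraically, this kernel is Harrison's center of a quartic form [11]. The use of word moments and subgraph counts follows [12, 13].

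**Remark 2 (Known noise moments).** In model (1), suppose the second and third moments of the sub-Gaussian noise are known. Put $\bar x=(x',1)'$ and $\bar\epsilon=(\epsilon',0)'$. From $\bar x^{\otimes3}$, subtract $\mathbb E\bar\epsilon^{\otimes3}$ and the three placements of $\bar x\otimes\mathbb E\bar\epsilon^{\otimes2}$. The result has conditional mean $(B\pi/b'\pi)^{\otimes3}$, where $B$ has columns $b_k(v_k',1)'$. For any fixed connected design, Lemma 4.1 then estimates $V$ with error $O_P((1+\sigma)^3N^{-1/2})$, whenever this quantity tends to zero. The exponential factor in Theorem 3.2 is therefore due to the unknown noise law.

### 4.1 Mixed membership estimation from votes

Consider the degree-corrected mixed membership model [14]. The pairs $(\theta_i,\pi_i)$ are i.i.d. from a fixed law, with $0<\theta_i\le1$. Given these pairs, all edges and votes are independent, and
$$\mathbb P(A_{ij}=1)=\rho\,\theta_i\theta_j\pi_i'P\pi_j .$$
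The matrix $P$ is fixed, symmetric and invertible, with unit diagonal. The sparsity level $\rho\le1$ may depend on $n$.

Summing over ordered tuples of distinct labeled nodes, form
$$\hat T=\sum A_{ij}A_{il}A_{im}\,y_i\otimes y_j\otimes y_l\otimes y_m,\qquad\hat W=\sum A_{ij}y_iy_j'.$$
Obtain $\hat B$ as in Lemma 4.1. Let $\hat P$ be $\hat B'\hat W^{-1}\hat B$ rescaled to have trace $K$. For $i\notin S$, let $\hat\pi_i$ be $\hat B^{-1}\sum_{j\in S}A_{ij}y_j$ rescaled to sum to one.

**Theorem 4.1.** *Suppose the design is connected and $N^4\rho^3\to\infty$. Then*
$$\|\hat P-P\|=O_P\big(N^{-1/2}\{1+(N\rho)^{-3/2}\}\big).$$
*If also $N\rho\to\infty$, then $\|\hat\pi_i-\pi_i\|=O_P((N\rho)^{-1/2})$ for each $i\notin S$.*

When $\rho\asymp1/n$, the average degree is bounded and $\hat P$ is consistent for $N\gg n^{3/4}$. No pure nodes are needed.

### 4.2 Topic modeling from votes

Let $A\in\mathbb R^{p\times K}$ have the topics as its columns. Each of $n$ independent documents has at least three words, drawn independently from $Aw_i$. Each document in $S$ also has a vote, independent of its words given $\pi_i$. The vectors $w_i$ and $\pi_i$ are related as in (1), so $b$ describes the annotator's unknown preference among topics.

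As in [1], the method takes a projection matrix $U\in\mathbb R^{p\times K}$ as input. Let $z_{ij}\in\mathbb R^p$ be the indicator of the $j$th word of document $i$, and put $u_{ij}=U'z_{ij}$. Form
$$\hat T=\frac1N\sum_{i\in S}y_i\otimes u_{i1}\otimes u_{i2}\otimes u_{i3},\qquad\hat Z=\frac1n\sum_{i=1}^nz_{i1}u_{i2}'.$$
Obtain $\hat B$ as in Lemma 4.1. Let $\hat A$ be $\hat Z(U'\hat Z)^{-1}\hat B$ with each column rescaled to sum to one.

**Theorem 4.2.** *Fix $b$ and a connected design. Suppose $U$ is deterministic with entries in $[-1,1]$, and the smallest singular value of $U'A$ is bounded away from zero. If $N\to\infty$ and $p/n\to0$, then*
$$\max_k\|\hat A_k-A_k\|_1=O_P\big(N^{-1/2}+\sqrt{p/n}\big).$$

## A Preliminaries

Fix a centered model with a regular design. The affine hull $L$ of the vertices contains $0$, so it is a subspace of dimension $q=K-1$. In this appendix we identify $L$ with $\mathbb R^q$.

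Every affine function of $r$ has the form $h(\pi)/b'\pi$ with $h$ linear, and $b'\pi$ is bounded above and below. Hence $\mu$ gives no mass to hyperplanes. It also satisfies the doubling inequality of Definition 2.1 for affine functions, with a new constant $D$.

Let $\mathcal C$ be the convex hull of the support of $\mu$. For real $t$, put
$$\Lambda=\log g,\qquad m(t)=\nabla\Lambda(t),\qquad\Sigma(t)=\nabla^2\Lambda(t).$$
Then $m(t)$ and $\Sigma(t)\succ0$ are the mean and covariance of the tilted law $\mu_t\propto e^{t'x}\mu$. We use three standard facts.

- The map $m$ is a diffeomorphism from $\mathbb R^q$ onto $\operatorname{int}\mathcal C$ [15, Theorem 3.6]. Its inverse $t(m)$ is the gradient of $\Lambda^*(m)=\sup_t\{t'm-\Lambda(t)\}$.
- Call $p\in\partial\mathcal C$ *smooth* if it has a unique supporting hyperplane, and write that hyperplane as $\{x:u(p)'x=1\}$. Let $\mathcal U$ be the set of these normals. Then $\mathcal C=\{x:u'x\le1\text{ for all }u\in\mathcal U\}$ [16, Theorem 18.8]. The set $\mathcal U$ is bounded and spans $\mathbb R^q$.
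- For real $u\ne0$, the function $z\mapsto g(zu)$ has a complex zero. Otherwise, being entire of exponential type, it would equal $e^{\alpha z}$ by Hadamard's theorem, and $u'x$ would be $\mu$-a.s. constant.

### A.1 Two lemmas on boundary behavior

For uniform $\mu$, the function $\Lambda^*$ is the entropic barrier of [17], and the next lemma lists familiar barrier properties.

**Lemma A.1.** *There is a constant $C_1$ such that:*

*(a) $t(m)'(x-m)\le C_1$ for all $m\in\operatorname{int}\mathcal C$ and $x\in\mathcal C$.*

*(b) $0\le\Lambda^*((1-s)p)\le C_1\log(1/s)$ for $p\in\mathcal C$ and $0<s\le1$. Also, $\Lambda^*(m)\to\infty$ uniformly as $m\to\partial\mathcal C$.*

*(c) If $m$ tends to a smooth point $p$, then $t(m)/\|t(m)\|\to u(p)/\|u(p)\|$.*

*Proof.* Let $h(x)=\max_{z\in\mathcal C}t'z-t'x$. Splitting at the levels $h=2^j$ gives
$$\int he^{-h}d\mu\le\mu(h\le1)\Big(1+\sum_{j\ge1}2^je^{-2^{j-1}}D^j\Big),\qquad\int e^{-h}d\mu\ge e^{-1}\mu(h\le1).$$
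The ratio of these integrals is $h(m(t))$, which proves (a).

By (a), the derivative of $\Lambda^*((1-s)p)$ in $s$ is at least $-C_1/s$. Since $\Lambda^*\geq\Lambda^*(0)=0$, the first claim in (b) follows. If $u$ is an outer normal at $p\in\partial\mathcal C$, then $\int e^{su'(x-p)}d\mu\to0$ as $s\to\infty$, so $\Lambda^*(p)=\infty$. Lower semicontinuity and compactness give the second claim.

In (c) we have $\|t(m)\|\to\infty$. Dividing (a) by this norm shows that every limiting direction is an outer normal at $p$. ∎

**Lemma A.2.** *Let $J$ be a continuous matrix function on $\mathcal C$, and suppose $\nabla H(m)=J(m)'t(m)$ on $\operatorname{int}\mathcal C$. At each smooth point $p$,*
$$u(p)'J(p)=\lambda\,u(p)',\qquad\text{where}\quad\lambda=\lim_{s\downarrow0}\frac{H((1-s)p)}{\Lambda^*((1-s)p)}.$$

*Proof.* For $z\in\operatorname{int}\mathcal C$, put $m_s(z)=p+s(z-p)$. Lemma A.1 and l'Hôpital's rule give
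$$\frac{H(m_s(z))}{\Lambda^*(m_s(z))}\longrightarrow\frac{u(p)'J(p)(z-p)}{u(p)'(z-p)}.$$
The segment from $m_s(0)$ to $m_s(z)$ has length $s\|z\|$. Its distance from $\partial\mathcal C$ is at least a constant times $s$, so $\|t\|=O(1/s)$ on it by Lemma A.1(a). Hence $H$ and $\Lambda^*$ change by $O(1)$ along it. The limit is therefore the same for all $z$ in an open set, which proves the claim. ∎

### A.2 A rigidity lemma

**Lemma A.3.** *Let $q\ge2$, $A\in\mathbb R^{q\times q}$ and $\beta\in\mathbb R^q$. If $(A-m(t)\beta')\Sigma(t)$ is symmetric for every real $t$, then $\beta=0$.*

*Proof.* Suppose $\beta\ne0$. Put $\xi(m)=Am-(\beta'm)m$. Its Jacobian is
$$J(m)=A-m\beta'-(\beta'm)I.$$
Since $J\Sigma$ is symmetric, $\xi(m(t))=\nabla U(t)$ for some function $U$. Then $H(m)=t(m)'\xi(m)-U(t(m))$ has gradient $J(m)'t(m)$. By Lemma A.2, every $u=u(p)\in\mathcal U$ is a left eigenvector of $A-p\beta'$. As $u'p=1$, this reads
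$$A'u-\beta=\kappa(u)\,u. \tag{6}$$

*Step 1: $\kappa$ takes finitely many values.* For interior $m$, the matrix $A-m\beta'$ is a symmetric matrix times $\Sigma^{-1}$, so its eigenvalues are real. The ordered eigenvalues are continuous in $m$. Their values over $\operatorname{int}\mathcal C$ therefore form a union $\mathcal I$ of $q$ intervals, and $\kappa(u)\in\overline{\mathcal I}$.

If $\kappa=\kappa(u)$ is not an eigenvalue of $A$, then (6) gives
$$\det(A-\kappa I-m\beta')=\det(A-\kappa I)(1-u'm)\ne0\qquad(m\in\operatorname{int}\mathcal C).$$
So $\kappa(u)$ is an eigenvalue of $A$ or lies in the finite set $\overline{\mathcal I}\setminus\mathcal I$.

*Step 2: a local bound.* Since $q\ge2$ and $\mathcal U$ spans, some smooth point $p$ has $u(p)$ not parallel to $\beta$. Fix it, and put $\kappa=\kappa(u(p))$.

If $u_j\in\mathcal U$ and $u_j'p\to1$, smoothness of $p$ forces $u_j\to u(p)$. Then $\kappa(u_j)\to\kappa$ by (6). By Step 1, there is thus a $\delta>0$ such that every $u\in\mathcal U$ satisfies $u'p\le1-\delta$ or $\kappa(u)=\kappa$.

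For $m\in\mathcal C$ near $p$ and a small vector $e$, put $x=m+(A-\kappa I-m\beta')e$. Normals of the first kind satisfy $u'x\le1$, because $\mathcal U$ is bounded. For normals of the second kind, (6) gives
$$1-u'x=(1-u'm)(1-\beta'e)\ge0.$$
Hence $x\in\mathcal C$ for all $e$ in a fixed ball about $0$. By Lemma A.1(a), the vector $(A-\kappa I-m\beta')'t(m)$ is bounded on $O\cap\operatorname{int}\mathcal C$, for some ball $O$ about $p$. Now
$$\nabla\{H-(\kappa-\beta'm)\Lambda^*\}=(A-\kappa I-m\beta')'t(m)+\Lambda^*(m)\,\beta .$$
So every rectifiable loop in $O\cap\operatorname{int}\mathcal C$ satisfies
$$\Big|\oint\Lambda^*(m)\,d(\beta'm)\Big|\le C\cdot\text{length}. \tag{7}$$

*Step 3: a loop that violates (7).* Choose $e\perp u(p)$ with $\beta'e>0$. The plane spanned by $p$ and $e$ meets $\partial\mathcal C$ in a convex curve whose unique tangent at $p$ has direction $e$. Hence $\beta'x$ is strictly increasing along a short arc $\Gamma\subset O$ of this curve.

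Fix a small $s_0$. For $0<s<s_0$, join the arcs $(1-s)\Gamma$ and $(1-s_0)\Gamma$ by two radial segments. These loops lie in $O\cap\operatorname{int}\mathcal C$ and have bounded length. The integral over $(1-s_0)\Gamma$ is fixed. The radial integrals are bounded by Lemma A.1(b), since $\log(1/s)$ is integrable. On $(1-s)\Gamma$, the function $\beta'm$ is monotone with increment bounded away from zero, while $\Lambda^*\to\infty$ uniformly as $s\downarrow0$. This contradicts (7). ∎

## B Proof of Theorem 2.2

Suppose the models are equivalent. In (4), $\phi$ is nonzero for small imaginary $t$. By analytic continuation,
$$G_{Q^\circ}\wedge G_{\tilde Q^\circ}\equiv0. \tag{8}$$
Steps 1 to 3 use only (8), and treat both models as centered.

*Step 1: a projective relation.* For real $t$, (8) and the second equality in (5) give $\tilde m(t)=\Phi(m(t))$. Here $\Phi=\Psi_{\tilde V,\tilde b}\circ\Psi_{V,b}^{-1}$ maps the first simplex onto the second, with $\Phi(v_k)=\tilde v_k$.

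Differentiating gives $\tilde\Sigma=D\Phi\,\Sigma$. The kernels of the two covariances in $\mathbb R^d$ are $L^\perp$ and $\tilde L^\perp$, so $L^\perp\subset\tilde L^\perp$. Thus $\tilde L=L$, and we work in $L=\mathbb R^q$. Since $\Phi(0)=0$,
$$\Phi(m)=Am/\ell(m),\qquad\ell(m)=1+\beta'm .$$
The denominator is positive on the simplex, and $\ell(v_k)\propto\tilde b_k/b_k$. The matrix $A=\tilde\Sigma(0)\Sigma(0)^{-1}$ is diagonalizable with positive eigenvalues.

*Step 2: the case $K\ge3$.* We have $(D\Phi)^{-1}=\ell(m)(I+m\beta')A^{-1}$. The matrix $(D\Phi)^{-1}\Sigma=\Sigma\tilde\Sigma^{-1}\Sigma$ is symmetric, so Lemma A.3 gives $\beta'A^{-1}=0$. Hence $\tilde b=b$, $\tilde v_k=Av_k$ and $\nabla\tilde\Lambda=A\nabla\Lambda$.

Let $L_j$ be the eigenspaces of $A$, with distinct eigenvalues $\lambda_j$. In coordinates adapted to them, symmetry of $A\Sigma(t)$ makes $\Sigma(t)$ block diagonal for every $t$. Therefore
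$$\Lambda(t)=\sum_j\Lambda_j(t_j),\qquad\tilde\Lambda(t)=\sum_j\lambda_j\Lambda_j(t_j),$$
so the components are independent under both $\mu$ and $\tilde\mu$. If $A'u=\lambda_ju$ with $u\neq0$, the logarithmic derivative of $\tilde g(zu)$ is $\lambda_j$ times that of $g(zu)$. Comparing residues at a zero of $g(zu)$ shows that $\lambda_j$ is rational. This gives the decomposition in (a).

Under the hypotheses of (b), $\tilde\mu$ is comparable to the image of $\mu$ under $A$. For comparable designs this is immediate. For flat designs it holds because $\tilde{\mathcal C}=A\mathcal C$ and both measures are comparable to Lebesgue measure there.

Thus $\tilde\Lambda(t)=\Lambda(A't)+O(1)$, and so $H(m):=\tilde\Lambda^*(Am)=\Lambda^*(m)+O(1)$. Also $\nabla H=A't(m)$. Lemma A.2 gives $u'A=u'$ for every $u\in\mathcal U$, so $A=I$.

*Step 3: flat designs with $K=2$.* Write $\mathcal C=[p_-,p_+]$. Flatness gives
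$$\int_0^T(p_+-m(t))\,dt=Tp_+-\Lambda(T)=\log T+O(1),$$
and the same holds for the second model. The ratio of the two integrands tends to $D\Phi(p_+)$, so $D\Phi(p_+)=1$. Similarly, $D\Phi(p_-)=1$. Since $D\Phi=A/\ell^2$ and $\ell>0$, we get $\beta=0$ and $A=1$.

In every case of (b), therefore, $\Phi$ is the identity and $\tilde\mu=\mu$. As $(V,b,\mu)$ determines $\nu$, **relation (8) implies $\tilde Q^\circ=Q^\circ$ under the hypotheses of (b).**

*Step 4: conclusion.* For equivalent models, $\tilde b=b$ and (3) give $\tilde a=a$. In case (b), summing the entries of (4) shows that the noise characteristic functions agree on a dense set. They therefore agree everywhere.

For the converse in (a), the stated conditions give $\tilde m=Am$. By (5), $G_{\tilde Q^\circ}(t)$ is then proportional to $G_{Q^\circ}(t)$ for real $t$. Multiplying by $b'$ and evaluating at $0$ identifies the factor, so $g\,G_{\tilde Q^\circ}=\tilde g\,G_{Q^\circ}$. Give the first model the centered law $\tilde\mu$ as noise, and give the second the centered law $\mu$. By (4) they have the same $F$, and hence the same law of $(x,y)$. ∎

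## C Proof of Lemma 3.1

### C.1 A first-order uniqueness lemma

**Lemma C.1.** *Let $Q\in\mathcal Q^\circ$. Let $\dot\Psi$ be the derivative of $\Psi_{V,b}$ in a real direction $(\dot V,\dot b)$ with $b'\dot b=0$. Suppose $\dot\Psi(G_Q(0))=0$, and*
$$\oint\dot\Psi(G_Q(t))'dt=0$$
*for every loop in $\{t\in\mathbb C^d:g(t)\ne0\}$. Then $\dot V=0$ and $\dot b=0$.*

*Proof.* Put $\eta_k=\dot b_k/b_k$, $w=(b\circ z)/b'z$ and $m=V'w$. Then
$$\dot\Psi(z)=\dot V'w+V'(\eta\circ w)-(\eta'w)m. \tag{9}$$
The vector $w$ is an affine function of $m$, and (9) vanishes at $m=0$. So (9) equals $\xi(m)=Am-(\beta'm)m$, for a real linear map $A:L\to\mathbb R^d$ and some $\beta\in L$. At $z=G_Q(t)$ we have $m=\nabla g/g$.

Real loops show that $\xi(m(t))$ is a gradient, so $(A-m\beta')\Sigma$ is symmetric. At $t=0$, the symmetric matrix $A\Sigma$ vanishes on $L^\perp$. Hence $AL\subset L$, and we may work in $L=\mathbb R^q$. If $K\ge3$, Lemma A.3 gives $\beta=0$.

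Suppose $K=2$ and $\beta\ne0$. All residues of the meromorphic function $(m(t)-A/(2\beta))^2$ vanish. In this paragraph and the next two, translate $\mu$ so that all residues of $m^2$ vanish. Then so do those of
$$\varrho=\partial^2g/g=\partial m+m^2 .$$
In particular, $\varrho$ is holomorphic at every simple zero of $g$.

Let $f$ be the positive Lipschitz density of $\mu$ on $[p_-,p_+]$. Integration by parts gives
$$te^{-p_+t}\{\partial g(t)-p_-g(t)\}=(p_+-p_-)f(p_+)-\int_{p_-}^{p_+}e^{t(x-p_+)}\,\partial\{(x-p_-)f(x)\}\,dx .$$
Approximating the derivative by step functions shows that the integral tends to zero as $|t|\to\infty$ in $\operatorname{Re}t\ge0$. So $g$ has finitely many multiple zeros in that half-plane. The same argument applies to the other half-plane, and hence $\varrho$ has finitely many poles.

For an entire function $g$ of finite order, the lemma on the logarithmic derivative says that the mean of $\log^+|\partial^2g/g|$ on $|t|=R$ is $O(\log R)$. Thus $\varrho$ has Nevanlinna characteristic $O(\log R)$, and such a function is rational [18, Chapters 1–3]. As $t\to\pm\infty$, the variable $t(p_\pm-x)$ under $\mu_t$ converges to a standard exponential, together with its first two moments. Therefore
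$$\varrho(t)=\int x^2d\mu_t=p_\pm^2-2p_\pm/t+o(1/t).$$
A rational function with no residues has no $1/t$ term at infinity. Hence $p_+=p_-=0$, which is impossible.

So $\beta=0$ for every $K$. Since $A\Sigma(0)$ is symmetric, $A$ is diagonalizable over $\mathbb R$. If $A'u=\lambda u$ with $u\neq0$, the integrand on the line $t=zu$ is $\lambda\,d\log g(zu)$. A small circle about a zero of $g(zu)$ gives $\lambda=0$.

Hence $A=0$, and (9) vanishes identically. Taking $w=e_k$ gives $\dot v_k=0$. Affine independence then gives $\eta\circ w=(\eta'w)w$ for all probability vectors $w$. So $\dot b$ is parallel to $b$, and therefore zero. ∎

### C.2 The compactness argument

Give designs the weak topology. Family (ii) is compact because its defining inequalities between measures pass to weak limits. For family (i), first extract a convergent subsequence of the bodies by Blaschke's selection theorem. Their indicators converge in $L^1$, so the density bounds pass to the limit. For $K=2$, so does the Lipschitz bound, by the Arzelà–Ascoli theorem. Thus $\mathcal Q$ and its continuous image $\mathcal Q^\circ$ are compact. Convergence of models implies locally uniform convergence of their transforms.

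Suppose Lemma 3.1 fails. Then there are $Q_j,\tilde Q_j\in\mathcal Q^\circ$, with transforms $G_j,\tilde G_j$, such that
$$\delta_j:=\|\tilde V_j-V_j\|+\|\tilde b_j-b_j\|>0,\qquad\sup_{\|t\|\le j}\|G_j\wedge\tilde G_j\|\le\delta_j/j .$$
Along a subsequence, both sequences converge and their limits satisfy (8). By Appendix B the limits are the same model $Q$, so $\delta_j\to0$. We may also assume that
$$(\tilde V_j-V_j,\ \tilde b_j-b_j)/\delta_j\to(\dot V,\dot b)\ne0.$$
Since $b_j$ and $\tilde b_j$ are unit vectors, $b'\dot b=0$.

Write $\Psi_j,\tilde\Psi_j$ for the corresponding maps, and fix a loop on which $g\ne0$. The identity
$$\frac z{b'z}-\frac{\tilde z}{b'\tilde z}=\frac{(z\wedge\tilde z)b}{(b'z)(b'\tilde z)}$$
shows that $\tilde\Psi_j(\tilde G_j)-\tilde\Psi_j(G_j)=o(\delta_j)$, uniformly on the loop and at $t=0$. At those points,
$$\delta_j^{-1}\Big(\frac{\nabla\tilde g_j}{\tilde g_j}-\frac{\nabla g_j}{g_j}\Big)=\delta_j^{-1}\big(\tilde\Psi_j(\tilde G_j)-\Psi_j(G_j)\big)\longrightarrow\dot\Psi(G_Q)$$
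uniformly.

The left side vanishes at $t=0$, because both models are centered. Its integral over the loop is exactly zero for large $j$, because $g_j$ and $\tilde g_j$ then have the same winding number as $g$. Lemma C.1 gives $(\dot V,\dot b)=0$, a contradiction. ∎

## D Proof of Theorem 3.1

Put $R_0=2/c_0$. This bounds the norms of all vertices in $\mathcal Q$ and $\mathcal Q^\circ$, so $\|G_Q(t)\|\le e^{R_0\|t\|}$ on both classes. Assumption 3.2 gives
$$\mathbb E\|\hat F(t)-F(t)\|^2\le K^2N^{-1}e^{2R_0\|t\|+2\sigma^2\|t\|^2}.$$
Hence $\mathrm{err}:=2\big\|e^{R_0\|t\|}(\hat F-F)\big\|_\sigma$ satisfies $\mathbb E\,\mathrm{err}^2\le C/N$.

Let $Q$ be the true model. Since $F\wedge G_{Q^\circ}=0$, the definition of $\hat Q$ gives
$$\|F\wedge G_{\hat Q}\|_\sigma\le\|\hat F\wedge G_{\hat Q}\|_\sigma+\mathrm{err}\le\|\hat F\wedge G_{Q^\circ}\|_\sigma+\mathrm{err}\le2\,\mathrm{err}.$$
Let $Z$ be any entry of $G_{Q^\circ}\wedge G_{\hat Q}$, and take $R$ from Lemma 3.1. By (4) and the mean value inequality for the entire function $\phi Z$ on unit balls,
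$$\sup_{\|t\|\le2R}|\phi Z|\le Ce^{C\sigma^2}\,\mathrm{err}. \tag{10}$$

We cannot divide by $\phi$, since it may have zeros. Instead, fix $\|t\|\le R$ and consider the points $zt$ with $|z|=2$. On this circle,
$$\log|\phi|\le B_0:=2RR_0+2\sigma^2R^2.$$
As $\phi(0)=1$, Jensen's formula shows that the mean of $\log^-|\phi|$ on the circle is also at most $B_0$. The Poisson kernel of the circle at $z=1$ is at most $3$. Subharmonicity of $\log|Z|$ therefore gives
$$\log|Z(t)|\le\log\sup_{\|s\|\le2R}|\phi(s)Z(s)|+3B_0 .$$
Together with (10) and Lemma 3.1, this yields
$$\|\hat V^\circ-V^\circ\|+\|\hat b-b\|\le Ce^{C\sigma^2}\,\mathrm{err}.$$

Finally, the denominators of $a$ and $\hat a$ are at least $c_0$. Hence
$$\|\hat a-a\|\le C\Big(\|\hat b-b\|+\Big\|\frac1N\sum_{i\in S}x_iy_i'-\mathbb E[xy']\Big\|+\Big\|\frac1N\sum_{i\in S}y_i-\mathbb Ey\Big\|\Big).$$
The last two terms have expectation at most $C(1+\sigma)N^{-1/2}$. Taking expectations completes the proof. ∎

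## E Proof of Theorem 3.2

Work in $\mathbb R^q$, padding with zeros if $d>q$, and take $b\propto\mathbf 1$. Let $V_0$ be a regular simplex centered at $0$. Choose $h=h(K)>0$ so that its barycentric coordinates are at least $1/(2K)$ on $[-h,h]^q$. For $0<\delta\le1$, obtain $V_\delta$ by multiplying the first coordinate of every vertex by $1+\delta$. Then $\|V_\delta-V_0\|\ge c\delta$.

We construct two models with these vertices and the same law of $x$. Unlabeled points then contribute nothing to the Kullback–Leibler divergence. By Le Cam's two-point bound, the minimax risk is at least $c\delta$ whenever the divergence per labeled point is at most $1/N$.

*Bounded $\sigma$.* In both models let $r$ be uniform on $[-h,h]^q$, with no noise. The divergence per labeled point is at most $C\delta^2$. Taking $\delta=cN^{-1/2}$ proves the bound for $\sigma$ below any fixed constant.

*Large $\sigma$.* Let $z$ be uniform on $[-1,1]$, with transform $g_0(t)=\sinh(t)/t$. This function has no zeros in $|t|\le1$. By Cauchy's estimate,
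$$\Delta_j:=\partial^j(g_0^{1+\delta}-g_0)(0)\quad\text{satisfies}\quad|\Delta_j|\le C\delta\,j!.$$
Extend $x^j\mapsto\Delta_j$ to a linear functional $\Delta$ on polynomials. With $P_j$ the Legendre polynomials, put
$$\tilde f=\tfrac12+\sum_{j\le M}(j+\tfrac12)\Delta(P_j)P_j\quad\text{on }[-1,1].$$
The absolute coefficients of $P_j$ sum to at most $3^j$. So, for $M\geq1$, the supremum norm and the Lipschitz constant of $\tilde f-\frac12$ are at most $\delta C_2^MM!$, where $C_2\geq1$ is absolute. Assume
$$\delta C_2^MM!\le1/4. \tag{11}$$
Then $\tilde f$ is an even probability density with values in $[\frac14,\frac34]$. Its transform satisfies $\tilde g_0=g_0^{1+\delta}+O(t^{M+1})$.

Take $z$, $\tilde z\sim\tilde f$ and $\zeta\sim N(0,s^2)$ independent, where $h^2(1+s^2)=\sigma^2$. In both models the first coordinate of $x$ is $h(z+\tilde z+\zeta)$. The other coordinates are independent, uniform on $[-h,h]$, and noiseless. The first model has vertices $V_0$ and first signal coordinate $hz$. The second has vertices $V_\delta$ and first signal coordinate $h\tilde z$. Both lie in $\mathcal Q$ for small $c_0$, and both satisfy Assumption 3.2 by Hoeffding's lemma.

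Define a signed measure on $[-2,2]$ by
$$\gamma(E)=\mathbb E\big[\{(1+\delta)z-\tilde z\}\mathbf 1\{z+\tilde z\in E\}\big].$$
Its transform is $(1+\delta)\tilde g_0\,\partial g_0-g_0\,\partial\tilde g_0=O(t^M)$, so its moments $\gamma_j$ vanish for $j<M$. If $\delta=0$ and $\tilde f=\frac12$, then $\gamma=0$ by exchangeability. Comparing with this case gives $|\gamma_j|\le C2^j\delta C_2^MM!$ for all $j$.

Let $\varphi_s$ be the density of $\zeta$, and let $f_*$ be the density of $z+\tilde z+\zeta$. Given $x$, the two probabilities of each vote differ by a bounded constant times $(\gamma*\varphi_s)/f_*$, and both are at least $1/(2K)$. For $s\ge1$, Jensen's inequality gives $f_*\ge c\varphi_s$. Using the Hermite expansion, as in [19], the divergence per labeled point is at most
$$C\int\frac{(\gamma*\varphi_s)^2}{\varphi_s}=C\sum_{j\ge M}\frac{\gamma_j^2}{j!\,s^{2j}}\le C\delta^2\Big(\frac{4C_2^2M}{s^2}\Big)^M .$$

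Take $M=\lfloor s^2/(4eC_2^2)\rfloor$, which is of order $\sigma^2$, and $\delta=ce^{M/2}N^{-1/2}$. The divergence is then at most $1/N$. Condition (11) holds when $N\ge(2+\sigma)^{C(1+\sigma^2)}$. This proves the lower bound.

For the last assertion, take any $M$ and any $\delta>0$ satisfying (11). The moments of $\gamma*\varphi_s$ vanish below order $M$. So the two models agree on $\mathbb E[y\,P(x)]$ for every polynomial $P$ of degree below $M$. Since $y$ is an indicator vector, these expectations determine all the joint moments in question. ∎

## F Proofs for Section 4

**Proof of Lemma 4.1.** Clearly $\mathcal L_TB=0$. Suppose $\mathcal L_TM=0$, and put
$$h_{ij}(\pi)=(M\pi)_i(B\pi)_j-(M\pi)_j(B\pi)_i .$$
Then $\mathbb E[\omega h_{ij}(\pi)(B\pi)_l(B\pi)_m]=0$ for all $l,m$. The products $(B\pi)_l(B\pi)_m$ span all quadratic forms, including $h_{ij}$. Hence $\mathbb E[\omega h_{ij}^2]=0$, and $M\pi$ is a multiple of $B\pi$ at every support point.

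A connected support spans $\mathbb R^K$. So $M=BE$ for a diagonalizable matrix $E$ that has every support point as an eigenvector. If $E$ had two distinct eigenvalues, the support would lie in the union of one eigenspace and the sum of the others. Thus $E$ is scalar.

For the error bound, use $\|\mathcal L_{\hat T-T}M\|\le2\|\hat T-T\|\|M\|$. Minimality of $\hat B$ gives $\|\mathcal L_T\hat B\|\le4\|\hat T-T\|$. The sine of the angle between $\hat B$ and $B$ is therefore at most $4\|\hat T-T\|/\tau$. The distance up to sign is at most $\sqrt2$ times this sine. ∎

**Proof of Theorem 4.1.** Put $\Gamma=\mathbb E[\theta\pi\pi']$ and $B=\Gamma P$, both of which are invertible. Divide $\hat T$ and $\hat W$ by their numbers of terms, and then by $\rho^3$ and $\rho$ respectively. This does not change the estimators, and the means become
$$T=\mathbb E[\theta^3\pi\otimes(B\pi)^{\otimes3}],\qquad W=\Gamma P\Gamma .$$

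Terms of $\hat T$ on disjoint sets of nodes are independent. There are $O(N^{8-v})$ pairs of terms sharing $v\ge1$ nodes. If such a pair shares $e$ edges, its covariance is $O(\rho^{6-e})$. The shared edges form a forest, so $e\le v-1\le3$. After normalization, these pairs contribute $O(N^{-v}\rho^{-e})=O(N^{-1}(N\rho)^{-e})$. Hence
$$\mathbb E\|\hat T-T\|^2\le CN^{-1}\{1+(N\rho)^{-3}\}.$$
The same count gives this bound for $\hat W$. Since $B'W^{-1}B=P$ has trace $K$, Lemma 4.1 proves the first claim.

For the second claim, condition on $(\theta_i,\pi_i)$. Chebyshev's inequality gives
$$(N\rho)^{-1}\sum_{j\in S}A_{ij}y_j=\theta_iB\pi_i+O_P((N\rho)^{-1/2}).$$
Apply $\hat B^{-1}$ and normalize, using $1/\theta_i=O_P(1)$. ∎

**Proof of Theorem 4.2.** The mean $T$ of $\hat T$ has the form in Lemma 4.1, with $\omega=(b'\pi)^{-3}$ and $B=U'A\operatorname{diag}(b)$. The matrix $B$ ranges over a compact set of invertible $K\times K$ matrices that does not depend on $p$. So $\tau$ is bounded below, and $\hat B$ has error $O_P(N^{-1/2})$ up to sign and scale.

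Next, $Z=\mathbb E\hat Z=A\,\mathbb E[ww']A'U$, and $\mathbb E[ww']$ is invertible. Hence
$$Z(U'Z)^{-1}B=A\operatorname{diag}(b).$$
Each entry in row $j$ of $\hat Z$ has variance at most $(A\,\mathbb Ew)_j/n$. By Cauchy–Schwarz, the expected entrywise $\ell^1$ error of $\hat Z$ is at most $K\sqrt{p/n}$. The matrix $U'Z$ has a bounded inverse, and the column sums $b_k$ of $A\operatorname{diag}(b)$ are fixed and positive. The two error bounds therefore carry through the product and the normalization. ∎

## G Limitations and Future Extensions

We treat $K$ and $d$ as fixed and the design as random, whereas [1] tracks $K$ and allows fixed designs. The constant in Theorem 3.1 comes from compactness and is not explicit. Algorithm 1 minimizes over an infinite-dimensional set, and we make no claim about its running time. The methods of Section 4 run in polynomial time, but we have not proved that their rates are optimal. We also do not know whether the Lipschitz condition for $K=2$ is needed for the rate. Theorem 2.2 shows that it is not needed for identification.
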